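# A Short Proof of the Maximality of the Nonsymmetric Positive Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of a theorem of Wang, Xiu and Han: the real nonsymmetric positive semidefinite (NS-psd) matrices form the unique maximal convex subcone of the $P_0$-matrix cone that contains all symmetric positive definite matrices. Firstly, we derive the theorem in every dimension from one elementary limit, $t^{-1}\det(I-uu^T+tX)\to u^TXu$ as $t\downarrow0$, where $u$ is a unit vector. Secondly, we show that the same argument needs much weaker hypotheses: a convex set of real matrices with nonnegative determinants consists of NS-psd matrices whenever its closure contains all the projections $I-uu^T$. We also obtain a determinant test for positive semidefiniteness which requires no invertibility assumption.

**Keywords:** Nonsymmetric positive semidefinite matrix; $P_0$-matrix; maximal convex subcone; determinant.

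**AMS subject classification:** 15B48, 15A15, 52A20.

## 1 Introduction

Let $\mathcal M^n$ be the space of real square matrices of order $n\ge1$. We write
$$\mathcal M^n_+=\{X\in\mathcal M^n: u^TXu\ge0\ \ \forall u\in\mathbb R^n\},\qquad \mathcal M^n_{++}=\{X\in\mathcal M^n: u^TXu>0\ \ \forall u\ne0\},$$
and call the members of $\mathcal M^n_+$ nonsymmetric positive semidefinite (NS-psd). Here "nonsymmetric" means that symmetry is not required. The symmetric members of $\mathcal M^n_{++}$ form the cone $\mathcal S^n_{++}$.

Let $\mathcal P_0$ (resp. $\mathcal P$) be the cone of matrices whose principal minors are all nonnegative (resp. positive). These classes are basic in linear complementarity theory, see, e.g., [3]. The cone $\mathcal P_0$ contains $\mathcal M^n_+$, but it is not convex for $n\ge2$. The main theorem of Wang, Xiu and Han [6, Theorem 4.7] says that *$\mathcal M^n_+$ is the unique maximal convex subcone of $\mathcal P_0$ containing $\mathcal S^n_{++}$*. The closest earlier arguments known to us are the following two.

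- The proof in [6] perturbs a matrix $X$ by rank-one matrices $dd^T$. An expansion of $\det(X+dd^T)$ shows that the adjugate of $X$ is NS-psd. For $n>2$, returning from the adjugate to $X$ uses $\det X>0$. So the argument is carried out in $\mathcal P$, with $n=2$ treated separately, and is then transferred to $\mathcal P_0$ by a lemma on relative interiors and closures of maximal subcones (see Propositions 4.3, 4.4 and Lemma 4.6 there).

- For complex matrices, Cohen and Lewkowicz [2] proved that those with positive definite Hermitian part form a maximal open convex set of nonsingular matrices; see also [5, Theorem 2.4], and [1, Theorem 6.1] for the closed cone. The argument given in [1, 5] adds to $X$ a matrix that cancels its antisymmetric part. In the real case, this quickly shows that $\mathcal M^n_+$ is maximal in $\mathcal P_0$. However, it does not give the uniqueness statement, since a cone containing $\mathcal S^n_{++}$ need not contain the cancelling matrix.

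In this paper, we keep the idea of [6] of testing the determinant at singular symmetric matrices, but we test at rank $n-1$ instead of rank one. The derivative of the determinant at $I-uu^T$ in the direction $X$ is exactly $u^TXu$. Thus the required inequality appears at once, and maximality and uniqueness follow together. The proof needs no adjugate, no inverse, no distinction between dimensions and no passage through $\mathcal P$. The derivative itself is an instance of Jacobi's classical formula (see Section 0.8 of [4]); our contribution is its use for this theorem.

We fix the terminology in Section 2. Section 3 contains the whole proof, which relies on no cited result. In Section 4, we weaken the hypotheses and recover the accompanying results of [6].

## 2 Preliminaries

In this section, we recall the definitions needed to state the theorem.

**Convex cone** A nonempty set $\mathcal C\subseteq\mathcal M^n$ is a *cone* if $\lambda\mathcal C\subseteq\mathcal C$ for all $\lambda>0$. It is a *convex cone* if, in addition, $\mathcal C+\mathcal C\subseteq\mathcal C$. We do not require $0\in\mathcal C$. Since $0\in\mathcal M^n_+$, Theorem 3.3 holds equally under the convention that does. It is immediate from the definitions that $\mathcal M^n_+$ and $\mathcal M^n_{++}$ are convex cones.

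**Maximal convex subcone** A convex cone $\mathcal D$ contained in a cone $\mathcal C$ is a *maximal convex subcone* of $\mathcal C$ if no strictly larger convex cone is contained in $\mathcal C$. Following [6], we write $\mathcal Mcs(l,\mathcal C)$ for the family of maximal convex subcones of $\mathcal C$ that contain the set $l$.

**Basic notations**

$I$: the identity matrix of the appropriate order.

$E^{ij}$: the matrix whose only nonzero entry is a $1$ in position $(i,j)$.

$cl(\mathcal D)$: the closure of $\mathcal D$.

A *unit vector* is a vector $u\in\mathbb R^n$ with $u^Tu=1$.

## 3 Maximality in $P_0$-matrix cone

In this section, we prove the main theorem from two lemmas. The first is classical (see Chapter 3 of [3]), and we include its standard proof.

**Lemma 3.1** *$\mathcal M^n_+\subseteq\mathcal P_0$.*

**Proof.** Let $A$ be a principal submatrix of $X\in\mathcal M^n_+$. Padding vectors with zeros shows that $A$ is NS-psd. For $t>0$ and $v\ne0$ we therefore have $v^T(A+tI)v>0$, so $A+tI$ is nonsingular. The monic polynomial $t\mapsto\det(A+tI)$ has no root in $(0,\infty)$ and is hence positive there. Letting $t\downarrow0$ gives $\det A\ge0$. □

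**Lemma 3.2** *For every $X\in\mathcal M^n$ and every unit vector $u$,*
$$\lim_{t\downarrow0}\frac{\det(I-uu^T+tX)}{t}=u^TXu. \tag{3.1}$$

**Proof.** Take an orthogonal matrix $Q$ with first column $u$, and write
$$Q^TXQ=\begin{pmatrix}a&b^T\\ c&B\end{pmatrix},\qquad a=u^TXu,$$
where $b,c,B$ are empty if $n=1$. Since $Q^Tuu^TQ=E^{11}$,
$$\det(I-uu^T+tX)=\det\begin{pmatrix}ta&tb^T\\ tc&I+tB\end{pmatrix}=t\,\det\begin{pmatrix}a&b^T\\ tc&I+tB\end{pmatrix}.$$
The last determinant tends to $a$ as $t\downarrow0$. □

We can now prove the theorem of Wang, Xiu and Han.

**Theorem 3.3** *Every convex cone $\mathcal D$ with $\mathcal S^n_{++}\subseteq\mathcal D\subseteq\mathcal P_0$ is contained in $\mathcal M^n_+$, and*
$$\mathcal Mcs(\mathcal S^n_{++},\mathcal P_0)=\{\mathcal M^n_+\}.$$

**Proof.** Let $X\in\mathcal D$ and let $u$ be a unit vector. For $\varepsilon>0$, the matrix $(1+\varepsilon)I-uu^T$ lies in $\mathcal S^n_{++}\subseteq\mathcal D$. Adding $tX$ with $t>0$ keeps it in $\mathcal D\subseteq\mathcal P_0$, so
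$$\det\big((1+\varepsilon)I-uu^T+tX\big)\ge0.$$
Let $\varepsilon\downarrow0$, divide by $t$, and let $t\downarrow0$. By (3.1), $u^TXu\ge0$. Hence $\mathcal D\subseteq\mathcal M^n_+$.

By Lemma 3.1, $\mathcal M^n_+$ is itself a convex cone between $\mathcal S^n_{++}$ and $\mathcal P_0$. It is thus the largest such cone, and so the only maximal one. □

The proof has a simple geometric meaning. By (3.1), the tangent hyperplane to the hypersurface $\det=0$ at $I-uu^T$ is $\{X:u^TXu=0\}$. A convex set that touches this point and stays in the region $\det\ge0$ must lie in the half-space $u^TXu\ge0$. The intersection of all these half-spaces is $\mathcal M^n_+$.

## 4 Consequences of the proof

The inclusion $\mathcal D\subseteq\mathcal M^n_+$ used only one principal minor and one family of test matrices. In this section, we record what this gives, starting with some tests for positive semidefiniteness.

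**Proposition 4.1** *For $X\in\mathcal M^n$, the following statements are equivalent:*

*(i) $X\in\mathcal M^n_+$.*

*(ii) $X+Y\in\mathcal P_0$ for all $Y\in\mathcal S^n_{++}$.*

*(iii) $\det(X+Y)\ge0$ for all $Y\in\mathcal S^n_{++}$.*

*(iv) $\det\big(X+\lambda(I-uu^T)\big)\ge0$ for all $\lambda>0$ and all unit vectors $u$.*

**Proof.** Lemma 3.1 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is trivial. Since $\lambda(I-uu^T)\in cl(\mathcal S^n_{++})$, continuity gives (iii) $\Rightarrow$ (iv). Finally, taking $\lambda=1/t$ in (iv) and multiplying by $t^n$, we get $\det(I-uu^T+tX)\ge0$ for all $t>0$. Then (i) follows from (3.1). □

The equivalence of (i) and (ii) is Corollary 4.8 (i) of [6]. For $n=2$, the matrices $\lambda(I-uu^T)$ are exactly the matrices $dd^T$ with $d\ne0$, so (iv) is the rank-one test of [6, Proposition 4.3]. As observed in [6], that test fails for $n\ge3$ without a further hypothesis. For example, $\det(-E^{11}+dd^T)=0$ for every $d$. Statement (iv) extends the two-dimensional test to all $n$ with no such hypothesis.

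**Theorem 4.2** *Let $\mathcal D\subseteq\mathcal M^n$ be a convex set on which the determinant is nonnegative. If $I-uu^T\in cl(\mathcal D)$ for every unit vector $u$, then $\mathcal D\subseteq\mathcal M^n_+$.*

**Proof.** The set $cl(\mathcal D)$ is convex, and the determinant is nonnegative on it. For $X\in\mathcal D$, a unit vector $u$ and $t>0$, it contains the convex combination $(1+t)^{-1}(I-uu^T+tX)$. Hence $\det(I-uu^T+tX)\ge0$, and (3.1) gives $u^TXu\ge0$. □

**Corollary 4.3** *Let $\mathcal C$ be a cone with $\mathcal M^n_+\subseteq\mathcal C\subseteq\{X\in\mathcal M^n:\det X\ge0\}$, and let $l$ be any of the sets*
$$\mathcal S^n_{++},\qquad\{dd^T:0\ne d\in\mathbb R^n\},\qquad\{I-uu^T:u^Tu=1\}.$$
*Then $\mathcal Mcs(l,\mathcal C)=\{\mathcal M^n_+\}$.*

**Proof.** Each $I-uu^T$ is a limit of members of $\mathcal S^n_{++}$. It is also a sum of $n-1$ matrices $dd^T$; for $n=1$ it is $0$, which lies in the closure of every cone. So in all three cases, Theorem 4.2 applies to every convex cone between $l$ and $\mathcal C$. Since $l\subseteq\mathcal M^n_+\subseteq\mathcal C$, the largest such cone is $\mathcal M^n_+$. □

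Taking $\mathcal C=\mathcal P_0$ and the second choice of $l$, we recover Corollary 4.8 (ii) of [6].

However, Theorem 3.3 has no analogue for $\mathcal P$ when $n\ge2$. The first assertion below is Theorem 4.9 of [6], and we follow the argument given there.

**Proposition 4.4** *Let $n\ge2$. Then $\mathcal M^n_{++}$ is a convex subcone of $\mathcal P$ but not a maximal one. Moreover, there is no largest convex cone between $\mathcal S^n_{++}$ and $\mathcal P$.*

**Proof.** The principal submatrices of a matrix in $\mathcal M^n_{++}$ are positive definite, hence nonsingular. So $\mathcal M^n_{++}\subseteq\mathcal P$ by Lemma 3.1. Let $T=I+2E^{12}$. All principal minors of $T$ equal $1$, and
$$u^TTu=(u_1+u_2)^2+\sum_{i\ge3}u_i^2 .$$
Thus $T\in\mathcal P\cap\mathcal M^n_+$ and $T\notin\mathcal M^n_{++}$. Since $\mathcal M^n_{++}+\mathcal M^n_+\subseteq\mathcal M^n_{++}$, the set $\mathcal M^n_{++}\cup\{\lambda T:\lambda>0\}$ is a convex subcone of $\mathcal P$ strictly larger than $\mathcal M^n_{++}$.

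The same holds with $T^T$ in place of $T$. No convex subcone of $\mathcal P$ contains both of these cones, because $T+T^T$ has two equal rows. □

## 5 Conclusions

In this paper, we have proved the theorem of Wang, Xiu and Han in all dimensions by differentiating the determinant at the projections $I-uu^T$. The same computation shows that the theorem persists when $\mathcal P_0$ is enlarged to the cone of matrices with nonnegative determinant, and when $\mathcal S^n_{++}$ is replaced by the set of these projections.
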